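# Ontological Queries: The Gap between Rewriting and Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ontology is first-order rewritable if every conjunctive query posed against it can be compiled into a non-recursive query on the data. We ask how easy query answering can be when this fails. The answer depends on whether the auxiliary predicates of the ontology belong to the schema.

If databases and queries may use all predicates, there is a gap. Every piecewise-linear warded set of tuple-generating dependencies, and in particular every linear Datalog program, either admits rewritings into unions of conjunctive queries for all conjunctive queries, or has a conjunctive query that is LOGSPACE-hard under non-uniform $\mathrm{AC}^0$ reductions. This holds even though it is undecidable which case applies. For arbitrary warded sets we prove a weaker gap, namely hardness for reachability at logarithmic distance.

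If auxiliary predicates are hidden from databases and queries, there is no gap. Every problem in PTIME is equivalent to a Datalog query, and every problem in NLOGSPACE to a piecewise-linear one, under reductions of polynomial size and depth $O(\log\log n)$. In particular, there are infinitely many pairwise inequivalent Datalog queries that are neither first-order rewritable nor LOGSPACE-hard.

## 1 Introduction

Query rewriting separates reasoning from data access, and several ontology languages have been designed around it. This paper studies what lies immediately beyond its reach. We first describe the question and illustrate it on a small ontology.

**First-Order Rewritability.** An ontology is given as a set $\Sigma$ of tuple-generating dependencies (TGDs). A rewriting of a conjunctive query (CQ) $q$ is a query that, evaluated directly on a database, returns the certain answers to $q$ under $\Sigma$. Gottlob, Orsi and Pieris [14] give a rewriting procedure that is sound and complete for arbitrary TGDs. For linear, sticky and sticky-join sets, a finite union of CQs (UCQ) suffices, so the data complexity is in $\mathrm{AC}^0$.

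**Rewriting versus Recursion.** Insisting on rewritability excludes many ontologies. The usual justification is that the excluded ones need a recursive evaluation engine. Consider the following rules about financial risk:

$$
\begin{aligned}
\sigma_1&:\ \mathit{controls}(X,Y),\ \mathit{exposed}(Y)\to \mathit{exposed}(X)\\
\sigma_2&:\ \mathit{bank}(X),\ \mathit{exposed}(Y)\to \mathit{exposed}(X)\\
\sigma_3&:\ \mathit{controls}(X,Y)\to \mathit{bank}(X).
\end{aligned}
$$

Under $\{\sigma_1,\sigma_2\}$, the query $q(X)\leftarrow\mathit{exposed}(X)$ expresses graph reachability. Once $\sigma_3$ is added, chains of control become redundant, and $q$ has the rewriting

$$
\begin{aligned}
q(X)&\leftarrow \mathit{exposed}(X)\\
q(X)&\leftarrow \mathit{bank}(X),\ \mathit{exposed}(Y)\\
q(X)&\leftarrow \mathit{controls}(X,Z),\ \mathit{exposed}(Y).
\end{aligned}
$$

Here the recursion either disappears or is as hard as reachability. Is this always so? If it is, rewritability is the right boundary, and adding counting or arithmetic to the target language will not move it, unless LOGSPACE collapses to a smaller circuit class. If it is not, some excluded ontologies can be evaluated by much weaker means than graph search.

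**Auxiliary Predicates.** Ontologies often contain predicates that only hold intermediate results. In the experiments of [14], three ontologies appear twice, with such predicates outside and inside the schema, and the sizes of the rewritings differ considerably. We show that the same choice decides our question.

**Contributions and Roadmap.** Section 2 discusses earlier work, Section 3 fixes notation, and Section 4 introduces the ontology languages. The new results follow.

- In Section 5, databases and queries may use every predicate. We prove that a piecewise-linear warded set of TGDs is either UCQ-rewritable, or has a CQ to which undirected reachability reduces by a monotone projection. The reduction is non-uniform, and the hard CQ may differ from a given non-rewritable one. Without piecewise linearity we do not obtain LOGSPACE-hardness, but only hardness for reachability at logarithmic distance.
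- In Section 6, auxiliary predicates are hidden from databases and queries. We prove that Datalog queries then realize every problem in PTIME, up to reductions of polynomial size and depth $O(\log\log n)$, and that piecewise-linear ones realize every problem in NLOGSPACE. Hence the gap fails unconditionally. Up to these reductions, classifying Datalog queries by data complexity amounts to classifying all of PTIME.

Section 7 lists the remaining questions.

## 2 Rewritability and Data Complexity

Ajtai and Gurevich [2] proved that first-order definable Datalog queries are equivalent to UCQs. Rossman [22] extended this to all queries preserved under homomorphisms. His later proof [23] blows up a minimal model of the query in order to encode subgraph problems, among them reachability at a constant distance. The minimal model is treated there as an object of constant size. For LOGSPACE-hardness, one needs models whose size is polynomial in the distance they encode. Obtaining such models is the main task of Section 5, and Section 6 shows that they need not exist.

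Gaps are known for several formalisms governed by finite automata or finite templates. Larose and Tesson [18] showed that a finite-domain constraint satisfaction problem is first-order definable or LOGSPACE-hard. This applies to atomic queries in several description logics through the correspondence of Bienvenu et al. [5]. Lutz and Sabellek [19] proved that CQs under $\mathcal{EL}$ ontologies are in $\mathrm{AC}^0$, NLOGSPACE-complete or PTIME-complete. Fan, Koutris and Roy [11] proved dichotomies for the provenance circuits of chain programs and of connected linear monadic programs, and asked for a classification of all Datalog programs.

In those settings rewritability is decidable. For linear Datalog it is undecidable, even when all predicates may occur in the database [12, 13, 20]. Our argument uses no automaton for the non-redundant derivations, and it gives no computable bound on the rewritings.

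Several ingredients have precedents. Terms that persist along a derivation are a classical concern in the analysis of Datalog; see, e.g., [1]. The reduction in Lemma 2 is a blow-up in the style of [18, 23], and splitting a database into overlapping copies is related to the dissociations of Amarilli and Ceylan [3]. The device of making a query true on malformed encodings comes from Gaifman et al. [12]. Bodirsky and Grohe [6] also use encodings of words to prove non-dichotomy results for infinite-domain constraint satisfaction. The additional point in Section 6 is that the encoding can be validated without solving general reachability.

## 3 Preliminaries

### 3.1 Databases, Queries and TGDs

Fix a finite schema $\mathcal R$. A *database* is a finite set of ground atoms. A CQ $q(\mathbf X)$ is an existentially quantified conjunction of atoms with answer variables $\mathbf X$. It is *Boolean* (a BCQ) if $\mathbf X$ is empty. Replacing $\mathbf X$ by constants $\mathbf t$ gives the BCQ $q(\mathbf t)$. In a UCQ, heads may contain constants and repeated variables.

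A TGD has the form $\phi(\mathbf X,\mathbf Y)\to\exists\mathbf Z\,\psi(\mathbf X,\mathbf Z)$, where $\phi$ and $\psi$ are conjunctions of atoms. It is *full*, or a Datalog rule, if $\mathbf Z$ is empty. Let $\Sigma$ be a finite set of TGDs and $\Phi$ a set of BCQs, for instance a database. We write $\Phi\models_\Sigma\varphi$ if every model of $\Phi\cup\Sigma$ satisfies the BCQ $\varphi$.

A *parameter* is a constant that does not occur in $\Sigma$. A *substitution* maps parameters to constants and leaves everything else unchanged. To *freeze* a BCQ is to replace its variables by distinct fresh parameters. We use two standard consequences of the universality of the chase [10].

- **(P1)** If $\Phi\models_\Sigma\varphi$ and $h$ is a substitution, then $h(\Phi)\models_\Sigma h(\varphi)$.
- **(P2)** Freezing members of $\Phi$, with parameters that occur nowhere else in $\Phi$ or $\varphi$, does not affect whether $\Phi\models_\Sigma\varphi$.

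A *rewriting* of $q$ is a query that returns $\{\mathbf t\mid D\models_\Sigma q(\mathbf t)\}$ on every database $D$. The set $\Sigma$ is *UCQ-rewritable* (*FO-rewritable*) if every CQ has a UCQ (first-order) rewriting. Until Section 6, databases and queries range over all of $\mathcal R$.

### 3.2 Circuits and Reductions

Fix $\Sigma$, a CQ $q$, a set of $n$ constants and a candidate answer $\mathbf t$. Whether $D\models_\Sigma q(\mathbf t)$ is then a Boolean function with one input bit for each possible atom. The data complexity of $q$ refers to these functions.

Unless stated otherwise, circuits are non-uniform, have polynomial size, and use negation and unbounded fan-in conjunction and disjunction. An $\mathrm{AC}^0$ reduction is computed by such circuits of constant depth. A *projection* is a reduction in which each output bit is a constant, an input bit or a negated input bit. It is *monotone* if no bit is negated.

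The problem REACH asks whether two distinguished vertices $s,t$ of an undirected graph on $n$ vertices are connected. In LOGREACH, we are promised that they are either disconnected or at distance at most $\log n$. We use the following results.

- **(F1)** For $\ell\le n$, the least depth of circuits of size $n^{O(1)}$ for the parity of $\ell$ bits is $\Theta(1+\log\ell/\log\log n)$ [16].
- **(F2)** REACH is LOGSPACE-hard under $\mathrm{AC}^0$ reductions [7, 9]. Monotone circuits of fan-in two for REACH need depth $\Omega(\log^2 n)$ [17].

## 4 Proof Trees for Datalog$^\pm$

*Warded* sets of TGDs form a Datalog$^\pm$ language that contains all sets of full TGDs and all sets of linear TGDs, i.e., TGDs with one body atom. A set of TGDs is *piecewise-linear* if each body has at most one atom whose predicate is mutually recursive with a predicate of the head. This covers linear Datalog, where each body has at most one intensional atom. Piecewise-linear warded sets form the core of the Vadalog language identified by Berger et al. [4], and their data complexity is in NLOGSPACE.

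We do not need the syntactic definition of wardedness, only its effect on proofs.

**Definition 1 (Proof Tree).** A *$k$-proof tree* for $\Sigma$ is a finite rooted tree whose nodes are labeled by BCQs with at most $k$ atoms. Every node has at most $k$ children, and the label of each inner node is $\Sigma$-entailed by the labels of its children. The tree is *sequential* if every node has at most one child that is an inner node.

We identify a node with its label when no confusion arises. The labels of the leaves are unrestricted.

**Definition 2 (Decomposable and Sequential Sets).** The set $\Sigma$ is *decomposable* if for every CQ $q$ there is a $k$ such that, whenever $D\models_\Sigma q(\mathbf t)$, some $k$-proof tree has root $q(\mathbf t)$ and all its leaves true in $D$. The set is *sequential* if these trees can be chosen sequential.

**Lemma 1 (Berger et al. [4]).** *Warded sets of TGDs are decomposable. Piecewise-linear warded sets are sequential.*

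More precisely, it is shown in [4] that every certain answer under a warded set has a proof built from resolution, specialization and decomposition steps, in which the size of the queries is bounded in terms of $q$ and $\Sigma$. In the piecewise-linear case, every node can be required to have at most one non-leaf child. Instantiating the output variables of such a proof with the corresponding database constants gives a tree as in Definition 1.

For full TGDs there is a direct argument. An ordinary derivation tree is a proof tree. In the piecewise-linear case, split the heads into single atoms. Rank the predicates so that mutually recursive ones have equal rank, and all other body predicates have smaller rank than the head. Start from a ground match of $q(\mathbf t)$ in the chase, and repeatedly take an atom of least rank in the current label. If it belongs to $D$, split it off as a leaf. Otherwise, replace it by the body from which it was derived. No label has more than $\max(|q|,b)$ atoms of any one rank, where $b$ is the maximum body size.

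## 5 A Gap Theorem

We first identify the databases from which hardness follows. We then show that, unless small databases of this kind exist, all but boundedly many leaves can be eliminated from every proof.

### 5.1 Bridges

A *layering of length $m\ge1$* of a database $B$ assigns *levels* in $\{0,\dots,m\}$ to some parameters, so that levels occurring in the same atom differ by at most one. Constants without a level may occur anywhere. Define two databases:

- $B^{\mathrm{top}}$ consists of the atoms of $B$ with no parameter of level $m$.
- $B^{\mathrm{bot}}$ consists of the atoms of $B$ with no parameter of level $0$, where every parameter $x$ of level $1,\dots,m-1$ is replaced by a fresh copy $x'$.

The *split* of $B$ is $B^{\mathrm{top}}\cup B^{\mathrm{bot}}$.

**Definition 3 (Bridge).** Let $p$ be a CQ without parameters. A *$p$-bridge of length $m$* consists of a database $B$, a layering of length $m$, and a tuple $\mathbf t$ whose constants have level $0$ or no level, such that

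$$
B\models_\Sigma p(\mathbf t)\qquad\text{and}\qquad B^{\mathrm{top}}\cup B^{\mathrm{bot}}\not\models_\Sigma p(\mathbf t).
$$

Its *size* is $|B|$.

**Example 1 (Bridge).** Let $B$ consist of $\mathit{controls}(c_{i-1},c_i)$ for $1\le i\le m$, together with $\mathit{exposed}(c_m)$, where $m\ge2$ and $c_i$ has level $i$. Under $\{\sigma_1,\sigma_2\}$ this is a bridge for $\mathit{exposed}(c_0)$. Under $\{\sigma_1,\sigma_2,\sigma_3\}$ it is not: $B^{\mathrm{top}}$ yields $\mathit{bank}(c_0)$, $B^{\mathrm{bot}}$ contains $\mathit{exposed}(c_m)$, and $\sigma_2$ applies.

**Lemma 2.** *Suppose that $B,\mathbf t$ form a $p$-bridge of length $m$. For every $n$, there is a monotone projection from graphs $G$ on $n$ vertices to databases $D_G$ with at most $|B|n^2$ atoms such that:*

1. *if $s$ and $t$ are at distance at most $m$, then $D_G\models_\Sigma p(\mathbf t)$;*
2. *if $s$ and $t$ are disconnected, then $D_G\not\models_\Sigma p(\mathbf t)$.*

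*Proof.* Let $V_0=\{s\}$ and $V_m=\{t\}$, and let $V_i$ be the set of all vertices for $0<i<m$. For each parameter $x$ of level $i$ and each $u\in V_i$, introduce a parameter $x^u$. At levels $0$ and $m$, identify this single copy with $x$. An atom of $B$ contributes to $D_G$ as follows.

- If no level occurs in it, it is included unchanged.
- If only level $i$ occurs in it, it contributes one copy for each $u\in V_i$, with its leveled parameters tagged by $u$.
- If levels $i-1$ and $i$ occur in it, it contributes one copy for each $(u,v)\in V_{i-1}\times V_i$ such that $u=v$ or $\{u,v\}$ is an edge. Parameters of level $i-1$ are tagged by $u$, and those of level $i$ by $v$.

The presence of an atom depends positively on at most one edge, so this is a monotone projection.

If $s$ and $t$ are at distance at most $m$, there is a sequence $s=u_0,\dots,u_m=t$ in which consecutive vertices are equal or adjacent. Tagging the parameters of level $i$ by $u_i$ maps $B$ into $D_G$ and fixes $\mathbf t$. The first statement follows by (P1).

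Suppose that $s$ and $t$ are disconnected. For $x$ of level $1,\dots,m-1$, map $x^u$ to $x$ if $u$ is connected to $s$, and to $x'$ otherwise. Leave all other constants unchanged. The tags of an atom lie in one component of $G$. If this is the component of $s$, the atom has no parameter of level $m$ and is mapped into $B^{\mathrm{top}}$. Otherwise, it has no parameter of level $0$ and is mapped into $B^{\mathrm{bot}}$. Untagged atoms belong to both. Thus $D_G$ maps into the split with $\mathbf t$ fixed, and the second statement follows by (P1). ∎

### 5.2 Eliminating Leaves

Two obstacles stand between a long proof and a bridge. First, a parameter may persist through a long part of the proof, which prevents a long layering. Second, as in Example 1, a long chain of joins may be redundant. We treat persistent parameters by induction on their number, and use redundancy to break the proof into small independent pieces.

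Fix $k$. We handle two cases together:

- $\mathcal T$ is the class of sequential $k$-proof trees for $\Sigma$, and $g(C,m)=Cm$;
- $\mathcal T$ is the class of all $k$-proof trees for $\Sigma$, and $g(C,m)=C^m$.

Let $\mathcal P$ be the set of parameter-free CQs with at most $k$ atoms and pairwise distinct answer variables. It is finite up to renaming, and every label of a tree in $\mathcal T$ has the form $p(\mathbf t)$ with $p\in\mathcal P$.

**Lemma 3.** *Suppose that, for every $p\in\mathcal P$ and every $C$, there is an $m\ge1$ such that no $p$-bridge of length $m$ has size at most $g(C,m)$. Then there is a constant $c$ such that the root of every tree in $\mathcal T$ is $\Sigma$-entailed by at most $c$ of its leaves.*

*Proof.* Call a tree *$j$-anchored* if there are $j$ distinct parameters that occur in all its inner nodes. We show, by downward induction on $j$, that there is a $c_j\ge1$ such that the root of every $j$-anchored tree in $\mathcal T$ is entailed by at most $c_j$ leaves. The lemma is the case $j=0$. Let $\omega$ be $k$ times the maximum arity, so that no label has more than $\omega$ parameters.

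**Base Step.** An $(\omega+1)$-anchored tree has no inner node. Take $c_{\omega+1}=1$.

**Inductive Step.** Let $T\in\mathcal T$, and let $K$ be a set of $j$ parameters that occur in all inner nodes of $T$. We may assume that the root is an inner node. Call the parameters outside $K$ *local*.

We begin with two normalizations. First, freeze each leaf with its own fresh parameters. Second, process the inner nodes from the root downwards. At a node $v$, take each local parameter that occurs in a child of $v$ but not in $v$, and replace it by a new parameter in all proper descendants of $v$. We say that the new parameter is *created at $v$*.

Both operations preserve membership in $\mathcal T$, the anchor $K$ and the root. By (P1) and (P2), a bound for the resulting tree gives the same bound for the original one. We may therefore assume that the leaves are ground and that the following holds.

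> (∗) A local parameter that occurs in a child of $v$, but not in $v$, is created at $v$. It is created at no other node, and it occurs only in proper descendants of $v$.

In particular, once a local parameter disappears along a branch, it does not return. Put $d=k\,c_{j+1}^{\,\omega}$.

**Claim 4.** *Every inner node $v$ is entailed by a set $N(v)$ of at most $d$ pairwise incomparable proper descendants, such that no inner node in $N(v)$ shares a local parameter with $v$.*

*Proof.* Start with the set of children of $v$, and consider the local parameters $x$ of $v$ one at a time. Let $u$ be a node of the current set that is an inner node and contains $x$. Let $T_{u,x}$ be the subtree rooted at $u$ in which every branch stops at the first node that is a leaf of $T$ or does not contain $x$.

The tree $T_{u,x}$ belongs to $\mathcal T$, and all its inner nodes contain $K\cup\{x\}$. By the induction hypothesis, at most $c_{j+1}$ of its leaves entail $u$. Replace every such $u$ by these leaves.

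After this round, no inner node in the current set contains $x$. By (∗), later rounds do not bring $x$ back. Each round preserves incomparability and the entailment of $v$, and there are at most $\omega$ rounds. ∎

Let $M$ be the tree that has the root of $T$, and in which the children of an inner node $v$ are the members of $N(v)$. The words *inner* and *leaf* keep their meaning from $T$. If $T$ is sequential, its inner nodes lie on one branch, so each $N(v)$ contains at most one inner node.

Assign a *generation* to each local parameter occurring in $M$. Those of the root have generation $0$. If $x$ occurs in some $u\in N(v)$ but not in $v$, we say that $x$ is *born at $v$*. Its generation is one more than the depth of $v$ in $M$.

The node $v$ is unique. Indeed, $x$ is created on the path of $T$ from $v$ to $u$, with $u$ excluded. Since each $N(v)$ is an antichain, such paths are disjoint for different nodes $v$ of $M$. Together with Claim 4, this gives:

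- **(a)** The local parameters of an inner node at depth $i$ of $M$ have generation $i$. Those of a leaf at depth $i$ have generation $i-1$ or $i$.
- **(b)** A parameter born at $v$ occurs in $M$ only in children of $v$, and in grandchildren of $v$ that are leaves. A local parameter of the root occurs only in the root and in those of its children that are leaves.

We now use the hypothesis of the lemma with $C=kd$. For each $p\in\mathcal P$, choose a length $m_p$ for which there is no $p$-bridge of size at most $g(C,m_p)$. Let $S=\max_p g(C,m_p)$. These numbers do not depend on $T$.

Divide $M$ into *regions*, starting at the root. The region of an inner node $v$ with label $p(\mathbf t)$ extends $m_p$ steps below $v$. Its *frontier* consists of the leaves in the region and of the inner nodes exactly $m_p$ steps below $v$. Each of these inner nodes starts a new region, which we call a *child region*.

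Let $B_v$ be the database formed by the atoms of the frontier, where the inner frontier nodes are frozen with fresh parameters. Then $B_v\models_\Sigma v$. The frontier has at most $dm_p$ nodes in the sequential case, and at most $d^{m_p}$ nodes in general. In both cases,

$$
|B_v|\le g(C,m_p)\le S,
$$

and there are at most $S$ child regions.

Give each local parameter of the region the level obtained by subtracting the depth of $v$ from its generation. Give level $m_p$ to the parameters just introduced by freezing, and no level to those of $K$. By (a), this is a layering of $B_v$ of length $m_p$, and the local parameters of $v$ have level $0$. By the choice of $m_p$, it is not a bridge. Therefore,

$$
B_v^{\mathrm{top}}\cup B_v^{\mathrm{bot}}\models_\Sigma v. \tag{1}
$$

Let $E_v^{\mathrm{top}}$ and $E_v^{\mathrm{bot}}$ be the parts of $B_v^{\mathrm{top}}$ and $B_v^{\mathrm{bot}}$ that come from leaves. The only level that can occur in a frozen inner frontier node is $m_p$, so the split leaves its atoms unchanged. By (1) and (P2), $v$ is entailed by $E_v^{\mathrm{top}}\cup E_v^{\mathrm{bot}}$ together with the roots of its child regions. Applying this from the lowest regions upwards shows that the root $r$ of $T$ is entailed by

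$$
E=\bigcup_v\big(E_v^{\mathrm{top}}\cup E_v^{\mathrm{bot}}\big),
$$

where $v$ ranges over the roots of the regions.

Write $E$ as a union of *blocks*. The *root block* is $E_r^{\mathrm{top}}$. In addition, each region $v$ has the block

$$
E_v^{\mathrm{bot}}\ \cup\ \bigcup\big\{E_u^{\mathrm{top}}\ \big|\ u\text{ starts a child region of }v\big\}.
$$

Every block has at most $S+S^2$ atoms.

No local parameter occurs in two blocks. To see this, consider a region $v$ of length $m$ and apply (b). A parameter of level $1,\dots,m-1$ belongs to this region only. It occurs only in $E_v^{\mathrm{top}}$, and its primed copy only in $E_v^{\mathrm{bot}}$. A parameter of level $m$ occurs only in $E_v^{\mathrm{bot}}$ and in child regions $u$. In those it has level $0$, and so it occurs only in $E_u^{\mathrm{top}}$. Finally, the local parameters of $r$ occur only in the root block.

Call two blocks *similar* if they differ by a bijective renaming of local parameters. The number of similarity classes is bounded in terms of $S$, $j$, $\Sigma$ and $\mathcal R$. Let $E^*$ consist of the root block and one representative of each class among the other blocks.

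Since blocks share no local parameters, the renamings onto the representatives combine into one substitution. It maps $E$ into $E^*$ and fixes $r$. Hence $E^*\models_\Sigma r$ by (P1). Removing the primes is another substitution that fixes $r$, and it maps each atom of $E^*$ to an atom of a leaf of $T$. Thus $r$ is entailed by at most $|E^*|$ leaves. The bound on $|E^*|$ is independent of $T$, and we take it as $c_j$. ∎

The unrestricted schema is used in (1). There, arbitrary intermediate labels of a proof serve both as data and as the query.

### 5.3 The Dichotomy

The two lemmas combine into our first main result.

**Theorem 5.** *Let $\Sigma$ be a set of TGDs that is not UCQ-rewritable, where databases and queries may use all predicates.*

1. *If $\Sigma$ is sequential, then there is a CQ $p$ such that REACH reduces to answering $p$ under $\Sigma$ by a non-uniform monotone projection that produces $O(n^3)$ atoms.*
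2. *If $\Sigma$ is decomposable, then there is a CQ $p$ such that LOGREACH reduces to answering $p$ under $\Sigma$ by a non-uniform monotone projection of polynomial size.*

*Proof.* Let $q$ be a CQ without a UCQ rewriting. Take $k$ as in Definition 2, and the corresponding $\mathcal T$ and $g$.

Suppose that the hypothesis of Lemma 3 holds. Whenever $D\models_\Sigma q(\mathbf t)$, the query $q(\mathbf t)$ is then entailed by at most $c$ BCQs that are true in $D$ and have at most $k$ atoms each. Hence it is entailed by a subset of $D$ with at most $ck$ atoms.

For each pair $(D',\mathbf t)$ with $|D'|\le ck$ and $D'\models_\Sigma q(\mathbf t)$, form a CQ with body $D'$ and head $\mathbf t$, turning the parameters that do not occur in $q$ into variables. Up to renaming, there are finitely many such CQs. Their union is sound by (P1) and complete by the previous paragraph. This contradicts the choice of $q$.

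Consequently, there are $p$ and $C$ such that, for every $m$, some $p$-bridge of length $m$ has size at most $g(C,m)$. Apply Lemma 2 with $m=n$ in the first case, and with $m=\lceil\log n\rceil$ in the second. ∎

**Corollary 6.** *Let $\Sigma$ be a piecewise-linear warded set of TGDs, and let databases and queries use all predicates. The following are equivalent.*

1. *$\Sigma$ is UCQ-rewritable.*
2. *$\Sigma$ is FO-rewritable.*
3. *Every CQ can be answered under $\Sigma$ by polynomial-size circuits of depth $o(\log n/\log\log n)$.*
4. *Every CQ can be answered under $\Sigma$ by monotone circuits of fan-in two and depth $o(\log^2 n)$.*
5. *No CQ is LOGSPACE-hard under $\Sigma$ with respect to non-uniform $\mathrm{AC}^0$ reductions.*

*Proof.* A UCQ is a first-order query with monotone circuits of polynomial size and constant depth. So the first statement implies the others, where the fifth uses (F1).

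If the first statement fails, then REACH is a monotone projection of some CQ, by Lemma 1 and Theorem 5. The fourth and fifth statements fail by (F2). Since parity is in LOGSPACE, the third fails by (F1), and therefore so does the second. ∎

In particular, unless LOGSPACE is contained in non-uniform $\mathrm{NC}^1$, no target language with data complexity in $\mathrm{NC}^1$ can rewrite more of these ontologies than UCQs can. First-order logic with counting and arithmetic is such a language.

## 6 Hiding Auxiliary Predicates

We now restrict databases and queries to a *visible schema*, and allow the TGDs to use further predicates. This is the usual convention for Datalog queries. The visible schema $\mathcal S$ is fixed. It has unary predicates $z,b_0,b_1,\mathit{last}$, binary predicates $e_1,e_2$, and a nullary predicate $\mathit{goal}$.

The only visible predicate that our TGDs derive is $\mathit{goal}$. Once its truth value is known, every CQ over $\mathcal S$ can be evaluated directly on the data.

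For a word $w=w_0\cdots w_{\ell-1}\in\{0,1\}^+$, let $W_w$ be the database with the atoms $\mathit{min}(0)$, $\mathit{max}(\ell-1)$, $\mathit{succ}(i,i+1)$ for $i<\ell-1$, and $\mathit{bit}_{w_i}(i)$ for $i<\ell$. We use the classical capturing results [21, 15]; see also [8].

- **(F3)** For every $L\subseteq\{0,1\}^+$ in PTIME, there is a constant-free set $\Pi_L$ of full TGDs, with no predicate of $W_w$ in a head, such that $W_w\models_{\Pi_L}\mathit{accept}$ iff $w\in L$. If $L$ is in NLOGSPACE, then $\Pi_L$ can be chosen piecewise-linear.

These results are often stated with inequality and negated input relations. On $W_w$, both are positively definable from the given relations and the transitive closure of $\mathit{succ}$, which preserves piecewise linearity. Words of length one can be handled by separate rules.

The difficulty is that a query must be answered on every database, whether or not it encodes a word. If $\mathit{succ}$ were visible, deciding whether $\mathit{min}$ is connected to $\mathit{max}$ would already be a reachability problem. Instead, each position will carry its number as a short path, and the TGDs will count through the positions. A path of length $h$ then becomes relevant only after about $2^h$ distinct positions have been found.

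### 6.1 Self-Validating Counters

Write numbers with the digits $1$ and $2$, least significant digit first:

$$
\langle0\rangle=\varepsilon,\qquad \langle 2i+d\rangle=d\,\langle i\rangle\quad\text{for } d\in\{1,2\}.
$$

This is a bijection between $\mathbb N$ and $\{1,2\}^*$, and $|\langle i\rangle|=\lfloor\log_2(i+1)\rfloor$. View $e_d(x,y)$ as an edge from $x$ to $y$ with label $d$. A constant $x$ *spells* $i$ if some directed walk from $x$ with label $\langle i\rangle$ ends in a constant satisfying $z$.

The set $\Sigma_L$ has four groups of TGDs, in which $d\in\{1,2\}$ and $a\in\{0,1\}$. The first group compares walks:

$$
\begin{aligned}
z(X),\,z(Y)&\to \mathit{eq}(X,Y)\\
e_d(X,U),\,e_d(Y,V),\,\mathit{eq}(U,V)&\to \mathit{eq}(X,Y)\\[3pt]
z(X),\,e_1(Y,V),\,z(V)&\to \mathit{inc}(X,Y)\\
e_1(X,U),\,e_2(Y,V),\,\mathit{eq}(U,V)&\to \mathit{inc}(X,Y)\\
e_2(X,U),\,e_1(Y,V),\,\mathit{inc}(U,V)&\to \mathit{inc}(X,Y)\\[3pt]
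e_1(X,U),\,e_2(Y,V)&\to \mathit{diff}(X,Y)\\
z(X),\,e_d(Y,V)&\to \mathit{diff}(X,Y)\\
e_d(X,U),\,e_d(Y,V),\,\mathit{diff}(U,V)&\to \mathit{diff}(X,Y).
\end{aligned}
$$

The second group counts:

$$
\begin{aligned}
z(X),\,b_a(X)&\to\mathit{pos}(X)\\
\mathit{pos}(X),\,\mathit{inc}(X,Y),\,b_a(Y)&\to\mathit{pos}(Y).
\end{aligned}
$$

The third group detects faults at counted positions:

$$
\begin{aligned}
\mathit{pos}(X),\,\mathit{diff}(X,X)&\to\mathit{goal}\\
\mathit{pos}(X),\,\mathit{pos}(Y),\,\mathit{eq}(X,Y),\,b_0(X),\,b_1(Y)&\to\mathit{goal}\\
\mathit{pos}(X),\,\mathit{pos}(Y),\,\mathit{inc}(X,Y),\,\mathit{last}(X)&\to\mathit{goal}.
\end{aligned}
$$

The fourth group consists of $\Pi_L$, with its internal predicates renamed apart, and of

$$
\begin{aligned}
\mathit{pos}(X),\,z(X)&\to\mathit{min}(X)\\
\mathit{pos}(X),\,\mathit{last}(X)&\to\mathit{max}(X)\\
\mathit{pos}(X),\,b_a(X)&\to\mathit{bit}_a(X)\\
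\mathit{pos}(X),\,\mathit{pos}(Y),\,\mathit{inc}(X,Y)&\to\mathit{succ}(X,Y)\\
\mathit{accept},\,\mathit{max}(X)&\to\mathit{goal}.
\end{aligned}
$$

If $\Pi_L$ is piecewise-linear, then so is $\Sigma_L$. On a database over $\mathcal S$, induction on walks gives the meaning of the first group:

- $\mathit{eq}(x,y)$ is derived iff $x$ and $y$ spell a common number.
- $\mathit{inc}(x,y)$ is derived iff, for some $i$, $x$ spells $i$ and $y$ spells $i+1$.
- $\mathit{diff}(x,y)$ is derived iff there are equally labeled walks from $x$ and $y$, ending in $u$ and $v$, such that either $u$ has an outgoing $1$-edge and $v$ an outgoing $2$-edge, or $z(u)$ holds and $v$ has an outgoing edge.

These relations depend on arbitrarily long walks. The next notion lets us avoid computing them.

**Definition 4 (Purity).** A constant $x$ that spells $i$ is *pure for $i$* if (i) the label of every walk from $x$ of length at most $|\langle i\rangle|+1$ is a prefix of $\langle i\rangle$, and (ii) no walk from $x$ labeled by a proper prefix of $\langle i\rangle$ ends in a constant satisfying $z$.

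**Lemma 7.** *Suppose that $x$ spells $i$. Then $\mathit{diff}(x,x)$ is derived iff $x$ is not pure for $i$. If $x$ is pure for $i$, then it spells no other number.*

*Proof.* Suppose that $x$ is pure. By (i), there is no walk from $x$ of length $|\langle i\rangle|+1$, so the labels of all walks from $x$ are prefixes of $\langle i\rangle$. Two equally labeled walks therefore cannot continue with different digits. By (ii), it is also impossible that one ends in $z$ while the other continues. Thus $\mathit{diff}(x,x)$ is not derived, and $x$ spells only $i$.

Conversely, fix a walk $\pi$ by which $x$ spells $i$. If (ii) fails, the offending walk and the equally labeled prefix of $\pi$ witness $\mathit{diff}(x,x)$. If (i) fails, take a shortest offending walk, with label $ud$. Then $u$ is a prefix of $\langle i\rangle$. After reading $u$, the walk $\pi$ either ends in $z$ or continues with the digit other than $d$. In both cases $\mathit{diff}(x,x)$ is derived. ∎

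### 6.2 Decoding an Arbitrary Database

Let $D$ be a database over $\mathcal S$ with at most $n$ constants. Let $P_i$ be the set of constants that spell $i$ and satisfy $b_0$ or $b_1$. Let $\ell$ be the least $i\le n$ with $P_i=\varnothing$, or $n+1$ if there is none. Call $D$ *faulty* if it contains $\mathit{goal}$, or if one of the following holds:

1. for some $i<\ell$, a member of $P_i$ is not pure for $i$;
2. for some $i<\ell$, the set $P_i$ meets both $b_0$ and $b_1$;
3. for some $i<\ell-1$, the set $P_i$ meets $\mathit{last}$.

A database that is not faulty is *complete* if $\ell\ge1$ and $P_{\ell-1}$ meets $\mathit{last}$. In that case, let $w(D)$ be the word of length $\ell$ whose letter at position $i$ is the bit carried by the members of $P_i$.

**Lemma 8.** *$D\models_{\Sigma_L}\mathit{goal}$ iff $D$ is faulty, or $D$ is complete and $w(D)\in L$.*

*Proof.* By induction on $i<\ell$, every member of $P_i$ satisfies $\mathit{pos}$. If $D$ is faulty, then $\mathit{goal}$ is present or is derived by the third group, where the first kind of fault uses Lemma 7.

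Suppose that $D$ is not faulty. By Lemma 7, the non-empty sets $P_0,\dots,P_{\ell-1}$ are pairwise disjoint. Hence $\ell\le n$ and $P_\ell=\varnothing$. For $i<\ell$, a member of $P_i$ spells only $i$, so the counting rule leads from $P_i$ only to $P_{i+1}$. It follows that $\mathit{pos}$ holds exactly on $P_0\cup\dots\cup P_{\ell-1}$.

On this set, $\mathit{eq}$ relates exactly the members of the same $P_i$, and $\mathit{inc}$ is the union of the products $P_i\times P_{i+1}$. Therefore, no TGD of the third group applies.

If $D$ is not complete, then $\mathit{max}$ is empty and $\mathit{goal}$ is not derived. Otherwise, let $W$ be the set of derived $\mathit{min}$, $\mathit{max}$, $\mathit{succ}$ and $\mathit{bit}_a$ atoms. Sending each member of $P_i$ to $i$ maps $W$ into $W_{w(D)}$. Choosing one member of each $P_i$, with the final one satisfying $\mathit{last}$, maps $W_{w(D)}$ into $W$. By (P1) and (F3), $\mathit{accept}$ is derived iff $w(D)\in L$. The same then holds for $\mathit{goal}$. ∎

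This gives our second main result. Let $Q_L$ be the problem of deciding whether $D\models_{\Sigma_L}\mathit{goal}$, for databases $D$ over $\mathcal S$.

**Theorem 9.** *For every $L\subseteq\{0,1\}^+$ in PTIME, the set $\Sigma_L$ of full TGDs has the following properties.*

1. *$L$ reduces to $Q_L$ by a projection that maps words of length $n$ to databases with $n$ constants.*
2. *$Q_L$ reduces to $L$ by circuits of polynomial size and depth $O(\log\log n)$. On a database with $n$ constants, these output either the answer, or one word of length at most $n$ whose membership in $L$ is the answer.*

*If $L$ is in NLOGSPACE, then $\Sigma_L$ can be chosen piecewise-linear.*

*Proof.* Given a word $w$ of length $n$, take the constants $0,\dots,n-1$ and the atoms

$$
z(0),\qquad \mathit{last}(n-1),\qquad b_{w_i}(i)\ \ (i<n),\qquad e_d(2i+d,\,i)\ \ (2i+d<n).
$$

This is a projection. Each constant $i$ is pure for $i$, and $P_i=\{i\}$ for $i<n$. The database is complete and its word is $w$, so the first statement follows from Lemma 8.

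For the second statement, let $h=\lfloor\log_2(n+1)\rfloor+1$. For each word $u\in\{1,2\}^*$ of length at most $h$, let $A_u(x,y)$ state that there is a walk from $x$ to $y$ with label $u$. There are $O(n)$ such words, and

$$
A_{uv}(x,y)=\bigvee_{x'}\big(A_u(x,x')\wedge A_v(x',y)\big).
$$

Splitting words into halves computes all these relations in polynomial size and depth $O(\log h)=O(\log\log n)$.

Spelling and purity for the numbers $i\le n$ involve only walks of length at most $h$. Thus constant additional depth suffices to compute the sets $P_i$, the number $\ell$ in unary, faultiness, completeness and $w(D)$. Lemma 8 now gives the reduction. The last statement follows from (F3). ∎

The overhead in Theorem 9 is far below the depth needed for parity. We can therefore place queries strictly between rewritability and LOGSPACE-hardness, without any complexity assumption.

**Corollary 10.** *For every rational $\delta$ with $0<\delta<1$, there is a piecewise-linear set of full TGDs for which the least depth of polynomial-size circuits answering $\mathit{goal}$ on databases over $\mathcal S$ is*

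$$
\Theta\!\left(\frac{(\log n)^\delta}{\log\log n}\right).
$$

*None of these queries is FO-rewritable. Under non-uniform $\mathrm{AC}^0$ reductions, none is LOGSPACE-hard, and no two are equivalent.*

*Proof.* Let $L_\delta$ consist of the words $w$ that have an odd number of ones among their first $2^{\lfloor\lambda^\delta\rfloor}$ letters, where $\lambda=\lfloor\log_2|w|\rfloor$. This language is in LOGSPACE. By (F1), its depth is $\Theta((\log n)^\delta/\log\log n)$.

The first part of Theorem 9 transfers the lower bound to $Q_{L_\delta}$. For the upper bound, use the second part and run the circuits for all word lengths up to $n$ in parallel. The additional depth $O(\log\log n)$ is absorbed.

The depth is unbounded, which excludes a first-order rewriting. An $\mathrm{AC}^0$ reduction adds constant depth and increases $\log n$ by at most a constant factor. Hence neither parity nor any $Q_{L_{\delta'}}$ with $\delta'>\delta$ reduces to $Q_{L_\delta}$. ∎

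Sets of full TGDs are warded. Corollaries 6 and 10 thus concern the same ontology language, and differ only in whether the auxiliary predicates belong to the schema.

## 7 Future Work

The main remaining question is whether Corollary 6 holds for all warded sets, or at least for all sets of full TGDs. Our proof uses sequentiality only to bound the size of a region. A branching region of depth $m$ may have exponentially many nodes, which is why Theorem 5 gives only logarithmic distance in that case. We know of no counterexample.

Lemma 3 shows that small bridges exist, but gives no efficient way to find them. We do not know whether the reductions of Theorem 5 can be made uniform. It is also open whether, with all predicates visible, every non-rewritable CQ under a sequential set is itself LOGSPACE-hard.

## References

[1] F. Afrati, S. Cosmadakis, E. Foustoucos. Datalog programs and their persistency numbers. *ACM Trans. Comput. Log.*, 2005.

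[2] M. Ajtai, Y. Gurevich. Datalog vs first-order logic. *J. Comput. Syst. Sci.*, 1994.

[3] A. Amarilli, İ. İ. Ceylan. The dichotomy of evaluating homomorphism-closed queries on probabilistic graphs. *Log. Methods Comput. Sci.*, 2022.

[4] G. Berger, G. Gottlob, A. Pieris, E. Sallinger. The space-efficient core of Vadalog. *PODS*, 2019; *ACM Trans. Database Syst.*, 2022.

[5] M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM Trans. Database Syst.*, 2014.

[6] M. Bodirsky, M. Grohe. Non-dichotomies in constraint satisfaction complexity. *ICALP*, 2008.

[7] S. A. Cook, P. McKenzie. Problems complete for deterministic logarithmic space. *J. Algorithms*, 1987.

[8] E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Comput. Surv.*, 2001.

[9] K. Etessami. Counting quantifiers, successor relations, and logarithmic space. *J. Comput. Syst. Sci.*, 1997.

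[10] R. Fagin, P. G. Kolaitis, R. J. Miller, L. Popa. Data exchange: semantics and query answering. *Theor. Comput. Sci.*, 2005.

[11] A. Z. Fan, P. Koutris, S. Roy. Circuits and formulas for Datalog over semirings. *Proc. ACM Manag. Data* (PODS), 2025.

[12] H. Gaifman, H. Mairson, Y. Sagiv, M. Y. Vardi. Undecidable optimization problems for database logic programs. *J. ACM*, 1993.

[13] G. Hillebrand, P. Kanellakis, H. Mairson, M. Y. Vardi. Undecidable boundedness problems for Datalog programs. *J. Log. Program.*, 1995.

[14] G. Gottlob, G. Orsi, A. Pieris. Ontological queries: rewriting and optimization (extended version). arXiv:1112.0343, 2011.

[15] E. Grädel. Capturing complexity classes by fragments of second-order logic. *Theor. Comput. Sci.*, 1992.

[16] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

[17] M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 1990.

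[18] B. Larose, P. Tesson. Universal algebra and hardness results for constraint satisfaction problems. *Theor. Comput. Sci.*, 2009.

[19] C. Lutz, L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. *Artif. Intell.*, 2022.

[20] J. Marcinkowski. Achilles, turtle, and undecidable boundedness problems for small DATALOG programs. *SIAM J. Comput.*, 1999.

[21] C. H. Papadimitriou. A note on the expressive power of Prolog. *Bull. EATCS*, 1985.

[22] B. Rossman. Homomorphism preservation theorems. *J. ACM*, 2008.

[23] B. Rossman. An improved homomorphism preservation theorem from lower bounds in circuit complexity. *ITCS*, 2017.
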